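\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cali}{\mathcal{I}}
\newcommand{\calj}{\mathcal{J}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\calq}{\mathcal{Q}}
\newcommand{\DA}{\varphi^{*}}

\begin{document}

\title[Affirmative Action with Compulsory Applications]{Constitutional Implementation of Affirmative Action with Compulsory Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S\"onmez and Yenmez show that 2SMH-DA is the only strategy-proof mechanism that meets the reservation mandates of the Supreme Court of India, provided that candidates may declare any job unacceptable. We allow application rules that oblige candidates to list sufficiently many jobs, in any order they like. For every such rule and every market, uniqueness holds if and only if the market has no \emph{trap}: a group of job holders who can neither opt out nor move except by displacing one another. Traps identify exactly who can be assigned differently, and to which jobs. The strategy-proof mechanisms that meet the mandates form a distributive lattice. With complete lists, deciding uniqueness is coNP-complete, even under a common merit list.
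\end{abstract}

\maketitle

\section{Introduction}

Public recruitment in India is subject to two kinds of affirmative action, which the Supreme Court distinguished in \textit{Indra Sawhney (1992)}. \textit{Vertical reservations} (VR) set positions aside for a group in addition to those its members win on merit. \textit{Horizontal reservations} (HR) guarantee a group a minimum number of positions. The Court explained how the two are to be combined in \textit{Saurav Yadav (2020)}.

S\"onmez and Yenmez (2024) express these mandates as five axioms for markets with several jobs. We call a mechanism that satisfies the five axioms \textit{lawful}. Their main characterization, Theorem 3 of that paper, is that exactly one lawful mechanism is strategy-proof. This mechanism, \textit{2SMH-DA}, runs deferred acceptance (DA) with the two-step meritorious horizontal (2SMH) choice rule at every job.

The proof rests on a particular threat. A candidate who is denied her 2SMH-DA job can declare every other job unacceptable, and the mandates then force the mechanism to give it to her. She cannot make this threat if the recruiting agency requires her to rank all posts, to list at least two, or to accept a fallback posting. The threat is also outside the model when every post is known to be better than unemployment. In this paper we determine exactly when the characterization holds in such environments.

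\subsection{Root Cause of Multiplicity: Traps}

An \textit{application rule} specifies the sets of jobs that each candidate may list. We assume that she can order a permitted list as she wishes, and that adding a job for which she is qualified keeps the list permitted. The unrestricted domain and all the requirements above are examples.

Take an assignment that is lawful for some permitted preferences, and ask what would happen if one job holder applied elsewhere. She has an \textit{exit} if some other job would take her without dismissing anyone, or if she is allowed to omit all the other jobs that would take her. A \textit{trap} is a minimal group of job holders who have no exit and can displace only one another.

Our main result, Theorem \ref{thm:trap}, shows that 2SMH-DA is the only lawful and strategy-proof mechanism if and only if there is no trap. The criterion applies to each market separately, with its given merit scores, categories, traits and reservations. On the unrestricted domain every job holder has an exit, so the characterization of S\"onmez and Yenmez is a special case.

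The theorem also says what survives when uniqueness fails. Some lawful and strategy-proof mechanism gives a candidate job $j'$ at a profile where 2SMH-DA gives her a different job $j$ if and only if she can be trapped at $j$ while $j'$ would take her. The job of a candidate who belongs to no trap is therefore determined at every profile, whatever traps exist elsewhere in the market.

\subsection{The Set of Lawful and Strategy-Proof Mechanisms}

Under any application rule, the lawful and strategy-proof mechanisms form a distributive lattice with 2SMH-DA at the top (Theorem \ref{thm:lattice}). In particular, one of them is worst for all candidates at once. With complete lists, deciding whether this lattice is a single point is coNP-complete, even if all jobs use one merit list (Theorem \ref{thm:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, the trap criterion has no equivalent that can be checked in polynomial time.

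We add a short complementary result for rules that permit single-job lists, such as the unrestricted domain. There, three of the five axioms need to be imposed only on behalf of candidates who list one job (Theorem \ref{thm:single}).

\subsection{Organization of the Rest of the Paper}

Section \ref{sec:model} sets up the model. Section \ref{sec:traps} defines traps and states the main result. Section \ref{sec:set} gives the other results and discusses earlier work. Section \ref{sec:beyond} treats other choice rules, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Model}\label{sec:model}

Apart from application rules, the model is that of S\"onmez and Yenmez (2024). There are finite sets $\cali$ of individuals and $\calj$ of jobs. Job $j$ gives the individuals distinct merit scores $\sigma_j(i)$. Individual $i$ has a strict ranking $P_i$ of $\calj\cup\{\emptyset\}$, where $\emptyset$ means being unassigned. When the profile $P=(P_i)_{i\in\cali}$ is understood, we write $\succ_i$ and $\succeq_i$ for her strict and weak preference. Her \emph{list} is $\{j\in\calj: j\succ_i\emptyset\}$. We abbreviate $A\cup\{i\}$ by $A+i$ and $A\setminus\{i\}$ by $A-i$.

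\subsection{VR and HR Policies}

Each position is either in the open category $o$ or in one of several reserved categories. Job $j$ has $r_j^v\ge0$ positions in category $v$. Let $\cali^v$ be the set of individuals eligible for category $v$. We have $\cali^o=\cali$, and the sets $\cali^c$ of the reserved categories $c$ are disjoint.

Each individual also has a set of traits. Among the category-$v$ positions of job $j$, there are $r_j^{v,t}$ that are HR-protected for trait $t$, where $\sum_t r_j^{v,t}\le r_j^v$. For $A\subseteq\cali^v$, let $n_j^v(A)$ be the largest number of these HR-protected positions that can be given to distinct members of $A$ with the corresponding traits. A \emph{market} consists of all these data other than preferences.

An \emph{assignment} $\alpha$ gives each individual either $\emptyset$ or a job-category pair. The set $A_j^v$ of those who receive $(j,v)$ must satisfy $A_j^v\subseteq\cali^v$ and $|A_j^v|\le r_j^v$. Individuals care only about the job.

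\subsection{\textit{Saurav Yadav (2020)} Axioms}

Individual $i$ is a \emph{claimant} at $(j,v)$ if $i\in\cali^v$ and $j\succ_i\alpha(i)$.

\begin{definition}\label{def:lawful}
An assignment $\alpha$ is \emph{lawful} at $P$ if it satisfies the following axioms.
\begin{enumerate}[(i)]
\item \emph{Individual rationality}: $\alpha(i)\succeq_i\emptyset$ for all $i$.
\item \emph{Non-wastefulness}: if $i$ is a claimant at $(j,v)$, then $|A_j^v|=r_j^v$.
\item \emph{Maximal accommodation of HR protections}: if $i$ is a claimant at $(j,v)$, then $n_j^v(A_j^v+i)=n_j^v(A_j^v)$.
\item \emph{No justified envy}: if $i$ is a claimant at $(j,v)$, then each $k\in A_j^v$ has $\sigma_j(k)>\sigma_j(i)$ or $n_j^v(A_j^v-k+i)<n_j^v(A_j^v)$.
\item \emph{Compliance with VR protections}: if $i\in A_j^c$ for a reserved category $c$, then the conclusions of (ii)--(iv) hold for $i$ at $(j,o)$.
\end{enumerate}
\end{definition}

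\subsection{Application Rules}

\begin{definition}
An \emph{application rule} specifies, for each individual $i$, a set $\calj_i\subseteq\calj$ of jobs for which she is qualified and a nonempty family $\call_i$ of subsets of $\calj_i$ such that
\[ L\in\call_i \text{ and } L\subseteq L'\subseteq\calj_i \implies L'\in\call_i. \]
A ranking $P_i$ is \emph{permitted} if its list belongs to $\call_i$.
\end{definition}

With $\calj_i=\calj$ for all $i$, the \emph{unrestricted domain} is given by $\call_i=2^{\calj}$, and \emph{complete lists} by $\call_i=\{\calj\}$. Other rules require a minimum number of jobs, certain compulsory jobs, or one job from each region. Requirements may differ across individuals.

Fix a market and an application rule. A \emph{mechanism} $\varphi$ selects an assignment at each profile of permitted rankings. We write $\varphi_i(P)$ for the job, or $\emptyset$, that $i$ receives. The mechanism is \emph{lawful} if it always selects a lawful assignment. It is \emph{strategy-proof} if $\varphi_i(P)\succeq_i\varphi_i(P_i',P_{-i})$ for all $i$ and all permitted $P$ and $P_i'$.

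\subsection{2SMH Choice Rule and 2SMH-DA Mechanism}

The 2SMH rule of S\"onmez and Yenmez (2022) fills the open category of a job from the whole applicant pool, and then each reserved category from its members who remain. To fill category $v$, it repeatedly picks the highest-scoring individual who raises the value of $n_j^v$ on the set picked so far. When there is no such individual, it fills the rest of the category by merit. Let $C_j(X)$ be the set of all individuals whom job $j$ selects from $X\subseteq\cali$. The mechanism 2SMH-DA, denoted by $\DA$, is individual-proposing DA with these rules.

A \emph{matching} is a function $\mu:\cali\to\calj\cup\{\emptyset\}$ such that $C_j(\mu_j)=\mu_j$ for every job $j$, where $\mu_j=\mu^{-1}(j)$. It is \emph{stable} at $P$ if $\mu(i)\succeq_i\emptyset$ for all $i$, and there are no $i$ and $j$ with $j\succ_i\mu(i)$ and $i\in C_j(\mu_j+i)$.

We use four known results. The first three are from S\"onmez and Yenmez (2024): Lemmas 6--8 and Corollary 1 for Fact \ref{f:choice}, Theorem 1 for Fact \ref{f:stable}, and Theorem 2 with the ``if'' part of Theorem 3 for Fact \ref{f:da}. The last holds for all choice rules with the properties in Fact \ref{f:choice} (Alkan, 2002; see also Fleiner, 2003).

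\begin{fact}\label{f:choice}
If $X\subseteq Y$, then $C_j(Y)\cap X\subseteq C_j(X)$ \emph{(substitutes)} and $|C_j(X)|\le|C_j(Y)|$ \emph{(law of aggregate demand)}. If $C_j(Y)\subseteq X\subseteq Y$, then $C_j(X)=C_j(Y)$. For all $X$ and $Y$, we have $C_j(X\cup Y)=C_j(C_j(X)\cup Y)$ \emph{(path independence)}.
\end{fact}

\begin{fact}\label{f:stable}
At any profile, an assignment is lawful if and only if its jobs form a stable matching $\mu$ and the categories at each job $j$ are those that 2SMH produces from $\mu_j$.
\end{fact}

\begin{fact}\label{f:da}
On the unrestricted domain, $\DA$ is lawful and strategy-proof, and every individual weakly prefers $\DA(P)$ to every matching that is stable at $P$.
\end{fact}

\begin{fact}\label{f:lattice}
Let $\mu$ and $\nu$ be stable at $P$. They assign the same individuals, and $|\mu_j|=|\nu_j|$ for all $j$. Giving each individual the better of her two outcomes yields a stable matching $\mu\vee\nu$, and giving each the worse yields a stable matching $\mu\wedge\nu$.
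\end{fact}

By Fact \ref{f:stable}, we identify lawful assignments with stable matchings. By Fact \ref{f:da}, 2SMH-DA is lawful and strategy-proof under every application rule.

\section{Characterizing 2SMH-DA under Application Rules}\label{sec:traps}

\subsection{Openings, Exits, and Traps}

The \emph{openings} of individual $i$ at a matching $\mu$ are the other jobs that would take her:
\[ E_i(\mu)=\{j\in\calj_i: j\ne\mu(i) \text{ and } i\in C_j(\mu_j+i)\}. \]
Let $j\in E_i(\mu)$. By the law of aggregate demand, there are two possibilities. Either $C_j(\mu_j+i)=\mu_j+i$, and we call $j$ a \emph{vacancy} for $i$. Or $C_j(\mu_j+i)=\mu_j+i-k$ for a single $k\in\mu_j$, and we say that $i$ \emph{displaces} $k$ at $j$.

An assigned individual $i$ has an \emph{exit} at $\mu$ if some job is a vacancy for her or if $\calj_i\setminus E_i(\mu)\in\call_i$.

A matching is \emph{attainable} if it is stable at some permitted profile. Equivalently, each assigned $i$ holds a job in $\calj_i$, and each unassigned $i$ has $\calj_i\setminus E_i(\mu)\in\call_i$. Indeed, an assigned individual can rank her own job first, while an unassigned individual must omit all her openings.

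\begin{definition}
A \emph{trap} at an attainable matching $\mu$ is an inclusion-minimal nonempty set $K$ of assigned individuals such that
\begin{enumerate}
\item no member of $K$ has an exit at $\mu$, and
\item everyone displaced by a member of $K$ belongs to $K$.
\end{enumerate}
\end{definition}

Whether traps exist depends only on the market and the application rule. Since $\calj_i\in\call_i$, each member of a trap has an opening, so a trap contains holders of at least two jobs. Minimality means that each member can be reached from every other by a chain of displacements.

\begin{example}\label{ex:main}
We enlarge Example 1 of S\"onmez and Yenmez (2024) and require complete lists. There are four individuals, with the common merit order $a,b,c,d$. Individual $a$ has trait $t_1$, individual $b$ has trait $t_2$, and the others have no trait. Jobs $x$ and $y$ have one open position each, HR-protected for $t_1$ and $t_2$ respectively.

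The matching that places $a$ at $y$ and $b$ at $x$ is attainable. Each of the two has a single opening, at which she displaces the other, so $\{a,b\}$ is a trap. Correspondingly, the mechanism that always places $a$ at $x$ and $b$ at $y$ is lawful and strategy-proof. It differs from 2SMH-DA when both prefer to exchange jobs.

Now add a job $z$ with one open position and no protection. Individual $d$ never displaces anyone, and $c$ can displace only $d$, so neither is in a trap. The set $\{a,b\}$ is not a trap either, since at the job that neither holds, $a$ has a vacancy or displaces $c$ or $d$. By Theorem \ref{thm:trap} below, 2SMH-DA is now the only lawful and strategy-proof mechanism. Yet nobody may omit a job, applicants outnumber positions, and there are two lawful assignments when $a$ reports $y,x,z$ and $b$ reports $x,y,z$. \qed
\end{example}

\subsection{Main Result}

\begin{theorem}\label{thm:trap}
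Fix a market and an application rule. Then 2SMH-DA is the only lawful and strategy-proof mechanism if and only if no attainable matching has a trap.

More precisely, for any individual $i$ and distinct jobs $j$ and $j'$, the following are equivalent.
\begin{enumerate}[(a)]
\item There are a lawful and strategy-proof mechanism $\varphi$ and a permitted profile $P$ with $\DA_i(P)=j$ and $\varphi_i(P)=j'$.
\item Individual $i$ belongs to a trap at an attainable matching $\omega$ with $\omega(i)=j$ and $j'\in E_i(\omega)$.
\end{enumerate}
\end{theorem}

To see where traps come from, let each job holder point to the person she would displace at her best listed opening. If a mechanism departs from 2SMH-DA, we find a stable matching at which these pointers form exactly one cycle, and the mechanism gives all members of the cycle worse jobs than they hold there. Strategy-proofness preserves both properties when a member of the cycle redirects her pointer. The individuals who can be brought onto the cycle in this way form a trap.

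For the converse, we must build a mechanism that remains lawful and strategy-proof whatever the members of a trap report. We fix suitable reports for everyone else, discard the stable matchings that the jobs regard as weakly worse than the trapped one, and give each individual her best outcome among those that remain. The trap guarantees that some stable matching always remains.

Theorem \ref{thm:trap} has two simple consequences. The first contains Theorem 3 of S\"onmez and Yenmez (2024). Both are counterparts, for reservation systems, of conditions that Sirguiado and Torres-Mart\'inez (2024) found for one-to-one markets. Call $i$ \emph{free} if $\{j\}\in\call_i$ for every $j\in\calj_i$.

\begin{corollary}\label{cor:free}
A lawful and strategy-proof mechanism always gives a free individual the same job, or $\emptyset$, as 2SMH-DA does. If all individuals but at most one are free, then 2SMH-DA is the only such mechanism.
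\end{corollary}

\begin{corollary}\label{cor:count}
Suppose that there are at least two jobs, each with an open position, that everyone is qualified for every job, and that nobody may list exactly one job. Then 2SMH-DA is the only lawful and strategy-proof mechanism for all merit scores, category memberships and traits if and only if $|\cali|<\sum_j r_j^o$.
\end{corollary}

\section{The Set of Lawful and Strategy-Proof Mechanisms}\label{sec:set}

\subsection{Lattice Structure}

The \emph{option set} $O_i^\varphi(P_{-i})$ consists of the jobs that $i$ obtains under $\varphi$ through some permitted report when the others report $P_{-i}$. For lawful mechanisms $\varphi$ and $\psi$, define $\varphi\vee\psi$ and $\varphi\wedge\psi$ profile by profile, as in Fact \ref{f:lattice}.

Giving an individual the worse of her outcomes under two strategy-proof mechanisms can in general reward misreporting. Lawfulness rules this out.

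\begin{theorem}\label{thm:lattice}
Fix a market and an application rule, and let $\varphi$ and $\psi$ be lawful and strategy-proof. For each $i$ and permitted $P_{-i}$, one of the sets $O_i^\varphi(P_{-i})$ and $O_i^\psi(P_{-i})$ contains the other. Both $\varphi\vee\psi$ and $\varphi\wedge\psi$ are lawful and strategy-proof. Hence such mechanisms form a distributive lattice, whose greatest element is 2SMH-DA.
\end{theorem}

By Theorem \ref{thm:trap}, the individuals who are sometimes worse off under the least element of this lattice than under 2SMH-DA are exactly those who belong to a trap.

\subsection{Deciding Uniqueness}

\begin{theorem}\label{thm:hard}
With complete lists, it is coNP-complete to decide, given a market, whether 2SMH-DA is the only lawful and strategy-proof mechanism. This remains true if every job has one position and either
\begin{enumerate}[(a)]
\item there are no reservations, or
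\item all jobs use the same merit scores.
\end{enumerate}
\end{theorem}

The set of traits is part of the input in case (b).

\subsection{Weakening the Mandates When Individuals Are Free}

Our last result concerns rules under which everyone is free, including the unrestricted domain.

\begin{theorem}\label{thm:single}
Suppose that every individual is free. A mechanism is 2SMH-DA if and only if it is strategy-proof, satisfies axioms (i) and (v), and satisfies axioms (ii)--(iv) for claimants who list exactly one job.
\end{theorem}

A claimant who lists one job is unassigned. Thus, for a strategy-proof mechanism, the right of a selected candidate to contest a better job follows from the other requirements.

\subsection{Related Literature in Matching Theory and Market Design}

The characterization of DA by stability and strategy-proofness is due to Alcalde and Barber\`a (1994). Hirata and Kasuya (2017) and Hatfield, Kominers and Westkamp (2021) extend it to matching with contracts. Do\u{g}an, Imamura and Yenmez (2025) give a general method for passing from axioms on choice rules to characterizations of DA, and Echenique, Mekonnen and Yenmez (2026) apply it to distributional preferences that subsume overlapping reserves. These papers enlarge the class of choice rules, and let individuals declare institutions unacceptable.

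The closest paper to ours is Sirguiado and Torres-Mart\'inez (2024), which studies one-to-one markets in which some agents cannot declare partners inadmissible. They show that uniqueness holds for one side if and only if at most one of its members is so constrained, or that side has fewer members than there are constrained agents on the other side. Their conditions count agents and do not involve the other side's rankings. Theorem \ref{thm:trap} instead decides uniqueness for each given profile of choice rules. As Example \ref{ex:main} shows, the answer can go either way when applicants outnumber positions. The theorem also covers many-to-one markets with reservations and general application rules, and it determines the possible departures from DA for each individual. We know of no earlier counterpart of Theorem \ref{thm:lattice} or Theorem \ref{thm:hard}.

For schools with strict priorities, Ekici and Yenmez (2026) characterize DA by strategy-proofness, individual rationality and stability for first choices. Theorem \ref{thm:single} is a refinement in the same spirit, which protects only single-job lists and allows reservations. Its proof uses the known fact that option sets can be recovered from single-job reports; see P\'apai (2026) and the references there.

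Several of our tools are standard. The order on matchings is from Blair (1988). Our cycles are versions of the rotations of Irving and Leather (1986), which Faenza and Zhang (2023) study for choice rules. Option sets go back to Barber\`a (1983). The step of redirecting one pointer on a unique cycle is familiar from proofs of the Markov chain tree theorem (Anantharam and Tsoucas, 1989). Our reduction borrows the idea of paths with forbidden pairs from Gabow, Maheshwari and Osterweil (1976).

\section{Applications Beyond India}\label{sec:beyond}

Once lawfulness is identified with stability, the proofs of Theorems \ref{thm:trap} and \ref{thm:lattice} use only Facts \ref{f:choice}, \ref{f:da} and \ref{f:lattice}. These hold for DA whenever the choice rules satisfy substitutes and the law of aggregate demand (Alkan, 2002; Hatfield and Milgrom, 2005). Both theorems therefore apply to stable and strategy-proof mechanisms for all such rules. Examples are ordinary school choice with strict priorities, the meritorious horizontal rule that S\"onmez and Yenmez propose for Chile, and the path-independent distributional rules of Echenique, Mekonnen and Yenmez (2026).

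\section{Conclusion}\label{sec:conclusion}

Whether the Supreme Court's mandates and strategy-proofness determine the mechanism depends on the application form as well as on the reservation policy. If candidates may list a single job, part of the mandates already suffices. If they must list more, an agency retains discretion over the jobs of exactly those candidates who can be trapped, and any use of that discretion makes some of them worse off and nobody better off. Our analysis covers deterministic mechanisms and rules that leave the order of listed jobs free. We leave restrictions on that order open.

\section*{References}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alcalde, J. and S. Barber\`a (1994). Top dominance and the possibility of strategy-proof stable solutions to matching problems. \textit{Economic Theory} 4, 417--435.

Alkan, A. (2002). A class of multipartner matching markets with a strong lattice structure. \textit{Economic Theory} 19, 737--746.

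Anantharam, V. and P. Tsoucas (1989). A proof of the Markov chain tree theorem. \textit{Statistics \& Probability Letters} 8, 189--192.

Barber\`a, S. (1983). Strategy-proofness and pivotal voters: A direct proof of the Gibbard--Satterthwaite theorem. \textit{International Economic Review} 24, 413--417.

Blair, C. (1988). The lattice structure of the set of stable matchings with multiple partners. \textit{Mathematics of Operations Research} 13, 619--628.

Do\u{g}an, B., K. Imamura and M. B. Yenmez (2025). Market design with deferred acceptance: A recipe for characterizations. \textit{Journal of Economic Theory}.

Echenique, F., T. Mekonnen and M. B. Yenmez (2026). Distributional preferences for market design. arXiv:2602.08035.

Ekici, \"O. and M. B. Yenmez (2026). Exchange rights and vacancy priorities. arXiv:2611.27684.

Faenza, Y. and X. Zhang (2023). Affinely representable lattices, stable matchings, and choice functions. \textit{Mathematical Programming} 197, 721--760.

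Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \textit{Mathematics of Operations Research} 28, 103--126.

Gabow, H. N., S. N. Maheshwari and L. J. Osterweil (1976). On two problems in the generation of program test paths. \textit{IEEE Transactions on Software Engineering} 2, 227--231.

Hatfield, J. W., S. D. Kominers and A. Westkamp (2021). Stability, strategy-proofness, and cumulative offer mechanisms. \textit{Review of Economic Studies} 88, 1457--1502.

Hatfield, J. W. and P. R. Milgrom (2005). Matching with contracts. \textit{American Economic Review} 95, 913--935.

Hirata, D. and Y. Kasuya (2017). On stable and strategy-proof rules in matching markets with contracts. \textit{Journal of Economic Theory} 168, 27--43.

Irving, R. W. and P. Leather (1986). The complexity of counting stable marriages. \textit{SIAM Journal on Computing} 15, 655--667.

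P\'apai, S. (2026). Singleton-attainability and transparent access in matching. arXiv:2609.27293.

Sirguiado, C. J. and J. P. Torres-Mart\'inez (2024). Strategic behavior in one-to-one matching markets without outside options. \textit{Games and Economic Behavior} 148, 385--397.

S\"onmez, T. and M. B. Yenmez (2022). Affirmative action in India via vertical, horizontal, and overlapping reservations. \textit{Econometrica} 90, 1143--1176.

S\"onmez, T. and M. B. Yenmez (2024). Constitutional implementation of affirmative action policies in India. arXiv preprint, March 2022; version of February 2024.

\endgroup

\appendix

\section{Additional Terminology and Auxiliary Results}

\subsection{Additional Terminology}

Profiles are permitted unless we say otherwise. Since $\calj_i\in\call_i$, individual $i$ may list all of $\calj_i$ in any order. We often use the following observation: a stable matching remains stable when an assigned individual switches to a ranking that puts her own job first.

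For matchings $\mu$ and $\nu$, write
\[ \mu\sqsubseteq\nu \quad\text{if}\quad C_j(\mu_j\cup\nu_j)=\nu_j \text{ for every } j. \]
This relation does not depend on preferences. It is reflexive and antisymmetric, and it is transitive by path independence. ``Maximal'' always refers to this partial order.

If $\nu$ is stable at $P$, let $X_j(\nu)=\{i: j\succeq_i\nu(i)\}$. By substitutes, job $j$ rejects from this set everyone outside $\nu_j$, so
\begin{equation}\label{eq:demand}
C_j(X_j(\nu))=\nu_j .
\end{equation}
If everyone weakly prefers a matching $\mu$ to $\nu$, then $\mu_j\subseteq X_j(\nu)$ for all $j$. Hence, for $\mu$ and $\nu$ stable at $P$,
\begin{equation}\label{eq:polar}
\mu(i)\succeq_i\nu(i) \text{ for all } i \implies \mu\sqsubseteq\nu .
\end{equation}

Let $\mu$ be stable at $P$. The \emph{fallback} of an assigned individual $i$ is her most preferred element of $E_i(\mu)\cup\{\emptyset\}$. By stability, it is worse than $\mu(i)$. If it is a job at which she displaces someone, that person is her \emph{successor}. Otherwise she has no successor. A \emph{cycle at} $(P,\mu)$ is a cycle of the successor map, identified with its set of members. Distinct cycles are disjoint. Given $\mu$, the successor of $i$ depends only on $P_i$.

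For a cycle $Z$, let $\mu^Z$ send each member of $Z$ to her fallback and agree with $\mu$ elsewhere.

\subsection{Properties of Cycles}

\begin{lemma}\label{lem:rotate}
Let $Z$ be a cycle at $(P,\mu)$.
\begin{enumerate}[(a)]
\item $\mu^Z$ is a stable matching at $P$, with $\mu\sqsubseteq\mu^Z$ and $\mu^Z\ne\mu$.
\item If $K$ is a trap at $\mu$ disjoint from $Z$, then $K$ is a trap at $\mu^Z$, and its members have the same openings at both matchings.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a job $j$. Let $N$ be the set of members of $Z$ whose fallback is $j$, and let $D=Z\cap\mu_j$. The successor map is a bijection from $N$ to $D$. By substitutes, all of $D$ is rejected from $\mu_j\cup N$. By the law of aggregate demand, at least $|\mu_j|$ individuals are chosen. Therefore
\[ C_j(\mu_j\cup N)=(\mu_j\setminus D)\cup N=\mu_j^Z . \]
Thus $\mu^Z$ is a matching and $\mu\sqsubseteq\mu^Z$. It differs from $\mu$ on $Z$. By path independence, for every $k$,
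\begin{equation}\label{eq:rot}
C_j(\mu_j^Z+k)=C_j((\mu_j\cup N)+k).
\end{equation}

(a) Fallbacks are weakly preferred to $\emptyset$, so $\mu^Z$ is individually rational. Suppose $j\succ_k\mu^Z(k)$. If $j=\mu(k)$, then $k\in D$, and $k$ is rejected from $\mu_j\cup N$. Otherwise $k$ is rejected from $\mu_j+k$, by the stability of $\mu$ if $k\notin Z$ and by the definition of her fallback if $k\in Z$. In either case, \eqref{eq:rot} and substitutes give $k\notin C_j(\mu_j^Z+k)$.

(b) Let $k\in K$ and $j\in\calj_k\setminus\{\mu(k)\}$. If $j\notin E_k(\mu)$, then $j\notin E_k(\mu^Z)$ by \eqref{eq:rot} and substitutes. If $j\in E_k(\mu)$, then $k$ displaces some $k'\in K$ at $j$, and $k'\notin D$. By substitutes, all of $D+k'$ is rejected from $(\mu_j\cup N)+k$. By the law of aggregate demand, nobody else is. So $k$ displaces $k'$ at $j$ under $\mu^Z$ as well. The members of $K$ thus keep their openings and displace the same people, and $\mu^Z$ is attainable by (a).
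\end{proof}

\begin{lemma}\label{lem:worse}
Let $\mu$ and $\nu$ be stable at $P$, and let $W=\{i:\mu(i)\succ_i\nu(i)\}$. Every $i\in W$ has $\nu(i)\in E_i(\mu)$, and has a successor at $(P,\mu)$ who belongs to $W$. In particular, if $W$ is nonempty, it contains a cycle at $(P,\mu)$.
\end{lemma}

\begin{proof}
Replacing $\nu$ by $\mu\wedge\nu$ changes neither $W$ nor the outcomes of its members. So we may assume that $\mu_j\subseteq X_j(\nu)$ for all $j$.

Let $i\in W$. She is assigned under $\mu$, so $h=\nu(i)$ is a job by Fact \ref{f:lattice}. Since $\mu_h+i\subseteq X_h(\nu)$, equation \eqref{eq:demand} and substitutes give $h\in E_i(\mu)$. Her fallback is therefore a job $b\succeq_i h$, and $\mu_b+i\subseteq X_b(\nu)$. By \eqref{eq:demand}, the law of aggregate demand and Fact \ref{f:lattice},
\[ |C_b(\mu_b+i)|\le|\nu_b|=|\mu_b| . \]
Thus $i$ displaces some $k\in\mu_b$. By substitutes and \eqref{eq:demand}, $k\notin\nu_b$. Hence $k\in W$.
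\end{proof}

\begin{lemma}\label{lem:below}
Let $\lambda$ be stable at $P$, and let $i$ be an assigned individual who belongs to every cycle at $(P,\lambda)$. Let $\eta$ be stable at $(P_i',P_{-i})$, and suppose that $\eta(i)$ is a job outside $E_i(\lambda)$. Then $\eta\sqsubseteq\lambda$.
\end{lemma}

\begin{proof}
Let $P''$ differ from $P$ only in that $i$ ranks $\eta(i)$ first and, if it is a different job, $\lambda(i)$ second. Then $\eta$ is stable at $P''$. So is $\lambda$, because $\eta(i)\notin E_i(\lambda)$.

Let $W$ be the set of individuals who strictly prefer $\lambda$ to $\eta$ at $P''$. It does not contain $i$. If it were nonempty, Lemma \ref{lem:worse} would give a cycle at $(P'',\lambda)$ that avoids $i$. This would also be a cycle at $(P,\lambda)$, contrary to the hypothesis. So $W$ is empty, and \eqref{eq:polar} applies.
\end{proof}

\subsection{A Property of Traps}

The next lemma shows that a trap generates cycles whatever its members report.

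\begin{lemma}\label{lem:persist}
Let $K$ be a trap at $\omega$. Let $P$ be a profile at which every individual outside $K$ who is assigned under $\omega$ ranks her job under $\omega$ first. If $\lambda$ is stable at $P$ and $\lambda\sqsubseteq\omega$, then $K$ contains a cycle at $(P,\lambda)$.
\end{lemma}

\begin{proof}
For any $k$ and $j$, path independence gives $C_j((\lambda_j\cup\omega_j)+k)=C_j(\omega_j+k)$. By substitutes and the law of aggregate demand,
\begin{equation}\label{eq:compare}
(\lambda_j+k)\cap C_j(\omega_j+k)\subseteq C_j(\lambda_j+k)
\quad\text{and}\quad |C_j(\lambda_j+k)|\le|C_j(\omega_j+k)| .
\end{equation}

First let $u\in\omega_j\setminus K$. By \eqref{eq:compare}, $u\in C_j(\lambda_j+u)$. She ranks $j$ first, so stability gives $\lambda(u)=j$.

Next let $k\in K$. Her list contains some $j\in E_k(\omega)$. Otherwise $\calj_k\setminus E_k(\omega)$ would contain a permitted list, hence belong to $\call_k$, and she would have an exit. By \eqref{eq:compare}, $k\in C_j(\lambda_j+k)$. Moreover $k\notin\lambda_j$, since otherwise $C_j(\omega_j+k)=C_j(\lambda_j\cup\omega_j)=\omega_j$, which does not contain $k$. So $j$ is a listed opening of $k$ at $\lambda$. By stability she is assigned under $\lambda$, and her fallback at $(P,\lambda)$ is a job.

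We have shown that everyone assigned under $\omega$ is assigned under $\lambda$. On the other hand, $\lambda\sqsubseteq\omega$ and the law of aggregate demand give $|\lambda_j|\le|\omega_j|$ for all $j$. Hence the two matchings assign the same individuals, and
\[ |\lambda_j|=|\omega_j| \quad\text{and}\quad \lambda_j\setminus K=\omega_j\setminus K \qquad\text{for all } j. \]

Finally, let $k\in K$ have fallback $b$ at $(P,\lambda)$. Because $b\in\calj_k$ and $K$ is a trap at $\omega$, the set $C_b(\omega_b+k)$ is either $\omega_b$ or $\omega_b+k-k'$ with $k'\in K$. In both cases it has $|\lambda_b|$ members and contains $\lambda_b\setminus K$. By \eqref{eq:compare}, $C_b(\lambda_b+k)$ has at most $|\lambda_b|$ members and contains $\lambda_b\setminus K$. Thus every member of $K$ has a successor in $K$, and $K$ contains a cycle.
\end{proof}

\section{Proofs of Theorems \ref{thm:trap}--\ref{thm:single}}

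\subsection{Proof of Theorem \ref{thm:trap}}\mbox{}

\smallskip
\noindent\textbf{(a) implies (b).}
Let $\varphi$ be lawful and strategy-proof, with $\DA_i(P^0)=j$ and $\varphi_i(P^0)=j'$. By Fact \ref{f:da}, $i$ prefers $j$ to $j'$ at $P^0$. Let $\omega$ be maximal among the matchings that are stable at $P^0$ and give $i$ job $j$. Lemma \ref{lem:worse}, applied to $\omega$ and $\varphi(P^0)$, gives $j'\in E_i(\omega)$. It remains to find a trap at $\omega$ that contains $i$.

For a profile $P$ at which $\omega$ is stable, let $W(P)$ be the set of individuals who strictly prefer $\omega$ to $\varphi(P)$ at $P$. Call $P$ \emph{critical} if $\omega$ is stable at $P$, there is exactly one cycle $Z(P)$ at $(P,\omega)$, and $Z(P)\subseteq W(P)$.

By Lemma \ref{lem:rotate}(a) and the maximality of $\omega$, every cycle at $(P^0,\omega)$ contains $i$, so there is at most one. Since $i\in W(P^0)$, Lemma \ref{lem:worse} gives a cycle inside $W(P^0)$. Hence $P^0$ is critical and $i\in Z(P^0)$.

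Given a critical profile $P$, a \emph{move} replaces the ranking of some $k\in Z(P)$ by any permitted ranking that puts $\omega(k)$ first. We claim that the resulting profile $P'$ is critical and that $k\in Z(P')$.

The matching $\omega$ is stable at $P'$. Since $k\in W(P)$, strategy-proofness gives $\varphi_k(P')\ne\omega(k)$, so $k\in W(P')$. By Lemma \ref{lem:worse}, $W(P')$ contains a cycle at $(P',\omega)$. A cycle at $(P',\omega)$ that avoided $k$ would be a cycle at $(P,\omega)$ other than $Z(P)$. So every cycle at $(P',\omega)$ contains $k$, and there is only one. This proves the claim.

Let $K$ be the union of the cycles $Z(P)$ over all profiles $P$ that can be reached from $P^0$ by zero or more moves. Then $i\in K$. Take any $k\in K$ and a reachable $P$ with $k\in Z(P)$.

Suppose that $k$ has an exit at $\omega$. Then she has a move after which she has no successor: she ranks a vacancy second, or she lists exactly $\calj_k\setminus E_k(\omega)$. This contradicts the claim, so she has no exit.

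Suppose that $k$ displaces $k'$ at job $h$. After the move that ranks $h$ second, her successor is $k'$. By the claim $k$ is on the new cycle, so $k'$ is too, and $k'\in K$.

Finally, each $Z(P)$ is a cycle of displacements at $\omega$, and the cycles before and after a move share a member. So every member of $K$ can be reached from every other by displacements. Thus $K$ is minimal, and it is a trap.

\medskip
\noindent\textbf{(b) implies (a).}
Let $K$ be a trap containing $i$ as in (b). Choose $\omega$ maximal among the attainable matchings at which $K$ is a trap, $i$ holds $j$, and $j'$ is an opening of $i$. Let $P^0$ be a profile at which $\omega$ is stable and every assigned individual ranks her job first. By Lemma \ref{lem:rotate} and maximality,
\begin{equation}\label{eq:meets}
\text{every cycle at } (P^0,\omega) \text{ meets } K.
\end{equation}

\smallskip
\noindent\textit{Step 1: The mechanism.}
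Let $\calq$ be the set of profiles that agree with $P^0$ outside $K$. Lemma \ref{lem:persist} applies to each of them. For $P\in\calq$, let
\[ S(P)=\{\eta:\ \eta \text{ is stable at } P \text{ and } \eta\not\sqsubseteq\omega\}. \]
A maximal stable matching at $P$ has no cycle, by Lemma \ref{lem:rotate}(a). By Lemma \ref{lem:persist} it belongs to $S(P)$, so $S(P)$ is nonempty. Define
\[ \varphi(P)=\begin{cases} \bigvee_{\eta\in S(P)}\eta & \text{if } P\in\calq,\\[2pt] \DA(P) & \text{otherwise.}\end{cases} \]
By Facts \ref{f:stable}--\ref{f:lattice}, $\varphi$ is lawful.

\smallskip
\noindent\textit{Step 2: No individual outside $K$ can manipulate.}
Let $P\in\calq$. Start from $\lambda=\DA(P)$. As long as $\lambda\sqsubseteq\omega$, replace $\lambda$ by $\lambda^Z$ for a cycle $Z\subseteq K$ supplied by Lemma \ref{lem:persist}. Each replacement is stable and strictly higher in the order $\sqsubseteq$. The process therefore ends at a member of $S(P)$ that agrees with $\DA(P)$ outside $K$.

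Hence $\varphi_u(P)\succeq_u\DA_u(P)$ for every $u\notin K$, and Fact \ref{f:da} gives equality. So $\varphi_u=\DA_u$ at all profiles, inside or outside $\calq$, and $u$ cannot gain by misreporting.

\smallskip
\noindent\textit{Step 3: No member of $K$ can manipulate.}
Let $P$ and $P'$ differ only in the ranking of some $k\in K$. Either both belong to $\calq$ or neither does. In the latter case $\varphi$ agrees with $\DA$ at both. So let both belong to $\calq$, and suppose for a contradiction that $h=\varphi_k(P')$ satisfies $h\succ_k\varphi_k(P)$, where $\succ_k$ refers to $P$. Then $h$ is a job, and $\eta(k)=h$ for some $\eta\in S(P')$.

The matching $\eta$ remains stable if $k$ ranks $h$ first, so $\DA$ gives her $h$ when she does so. Since $\DA$ is strategy-proof, $\DA_k(P)\succeq_k h$. We can therefore choose $\lambda$ maximal among the matchings that are stable at $P$ and satisfy $\lambda(k)\succeq_k h$.

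Because $h\succ_k\varphi_k(P)$, we have $\lambda\notin S(P)$, that is, $\lambda\sqsubseteq\omega$. By Lemma \ref{lem:persist}, there is a cycle at $(P,\lambda)$. For every cycle $Z$ at $(P,\lambda)$, Lemma \ref{lem:rotate}(a) and the maximality of $\lambda$ give $h\succ_k\lambda^Z(k)$. Thus $k$ belongs to every cycle, and her fallback is worse than $h$. The latter implies $h\notin E_k(\lambda)$. Lemma \ref{lem:below} now gives $\eta\sqsubseteq\lambda\sqsubseteq\omega$, which contradicts $\eta\in S(P')$.

\smallskip
\noindent\textit{Step 4: The departure from 2SMH-DA.}
Define $P\in\calq$ as follows. Each $k\in K$ lists all of $\calj_k$ and ranks $\omega(k)$ first. Individual $i$ ranks $j'$ second. Every other $k\in K$ ranks second the job of the next individual on a shortest chain of displacements from $k$ to $i$. Then $\omega$ is stable at $P$, and $\DA_i(P)=j$ by Fact \ref{f:da}.

Following successors from any member of $K$ leads to $i$, and the successor of $i$ is in $K$. So there is a cycle $Z$ through $i$, and it is the only cycle that meets $K$. A cycle that avoided $K$ would also be a cycle at $(P^0,\omega)$, contrary to \eqref{eq:meets}. Hence $Z$ is the only cycle at $(P,\omega)$.

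Let $\eta\in S(P)$. By \eqref{eq:polar}, someone strictly prefers $\omega$ to $\eta$. By Lemma \ref{lem:worse}, so does every member of $Z$, and thus $\eta(i)\ne j$. On the other hand, $\omega^Z\in S(P)$ by Lemma \ref{lem:rotate}(a), and $\omega^Z(i)=j'$. Since $j'$ is the second choice of $i$, we conclude that $\varphi_i(P)=j'$.

\medskip
\noindent\textbf{Uniqueness.}
If there is a trap, then (b) holds for any of its members and any of her openings, so there is a second lawful and strategy-proof mechanism. Conversely, suppose that such a mechanism differs from $\DA$ at some profile. By Fact \ref{f:stable}, the two matchings differ there. By Fact \ref{f:lattice}, they give some individual two distinct jobs. So (a) holds, and there is a trap. \qed

\subsection{Proofs of Corollaries \ref{cor:free} and \ref{cor:count}}

If a free individual $i$ is assigned under an attainable matching $\omega$, then $\calj_i\setminus E_i(\omega)$ contains the permitted list $\{\omega(i)\}$, so she has an exit. She thus belongs to no trap. Since a trap has at least two members, Corollary \ref{cor:free} follows from Theorem \ref{thm:trap} and Fact \ref{f:lattice}.

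For Corollary \ref{cor:count}, suppose first that $|\cali|<\sum_j r_j^o$. At any matching, some job $z$ has fewer than $r_z^o$ holders, and it is a vacancy for everyone who does not hold it. All members of a trap would have to hold $z$, which is impossible.

Now suppose that $|\cali|\ge\sum_j r_j^o$. Let nobody have a trait or belong to a reserved category, so that $C_j$ selects up to $r_j^o$ applicants by merit. Let $\omega$ place $r_j^o$ individuals at each job $j$, and pick $k_j\in\omega_j$. Let job $j$ rank $\omega_j-k_j$ first, then the individuals $k_h$ with $h\ne j$, then $k_j$, and then everyone else. Unassigned individuals have no openings, so $\omega$ is attainable. Each $k_j$ displaces $k_h$ at every job $h\ne j$, and she may not list $j$ alone. Hence $\{k_j: j\in\calj\}$ is a trap. \qed

\subsection{Proof of Theorem \ref{thm:lattice}}

Fix $i$ and $P_{-i}$, and write $O^\varphi$ and $O^\psi$ for the two option sets. By individual rationality and strategy-proofness, $\varphi$ gives $i$ her most preferred element of $O^\varphi\cup\{\emptyset\}$ at each of her permitted rankings. The same holds for $\psi$.

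Suppose that $a\in O^\varphi\setminus O^\psi$ and $b\in O^\psi\setminus O^\varphi$. Consider the matchings that give $i$ one of the jobs $a$ and $b$ and are stable at $(P_i',P_{-i})$ for some permitted $P_i'$. This set is nonempty. Let $\lambda$ be a maximal member. By symmetry, assume that $\lambda(i)=a$.

Let $P_i$ rank $a$ first and $b$ second. Then $\lambda$ is stable at $P$, and $\psi_i(P)=b$. The matching $\lambda'=\lambda\wedge\psi(P)$ is stable at $P$ and gives $i$ job $b$. By \eqref{eq:polar}, $\lambda\sqsubseteq\lambda'$, which contradicts maximality. So the option sets are nested.

It follows that $\varphi\vee\psi$ gives $i$ her best element of the larger set together with $\emptyset$, and $\varphi\wedge\psi$ gives her the best element of the smaller set together with $\emptyset$. Neither set depends on her report, so both mechanisms are strategy-proof. They are lawful by Facts \ref{f:stable} and \ref{f:lattice}. For each individual and profile, the two operations are the maximum and minimum in a linear order, so the lattice is distributive. Its greatest element is $\DA$ by Fact \ref{f:da}. \qed

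\subsection{Proof of Theorem \ref{thm:hard}}

By Theorem \ref{thm:trap}, it suffices to show that the existence of a trap is NP-complete. With complete lists, a matching is attainable if and only if no unassigned individual has an opening. An assigned individual has an exit if and only if she has a vacancy or has no opening. Each $C_j$ can be evaluated in polynomial time by bipartite matching. So a matching and a trap at it can be verified in polynomial time, and the problem is in NP.

\smallskip
\noindent\textit{Construction for case (a).}
Take a 3-SAT formula with clauses $1,\dots,m$, where $m\ge2$ and indices are taken modulo $m$. Let $U_s$ be the set of the three literal occurrences in clause $s$. A \emph{conflict} is a pair of distinct occurrences that are in the same clause or are negations of each other. Every occurrence is in some conflict. The formula is satisfiable if and only if one can pick an occurrence from each clause so that no two are in conflict.

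The individuals are the occurrences, a \emph{guard} $g_e$ for each conflict $e$, and some \emph{fillers}. Each job has one open position and an ordered \emph{shortlist}:
\[
\begin{array}{ll}
\text{job} & \text{shortlist}\\ \hline
y_s,\ \text{for each clause } s & U_{s-1} \text{ in any order, then } U_s \text{ in any order}\\
x_{e,u},\ \text{for each conflict } e \text{ and } u\in e\qquad & g_e, \text{ then } u\\
x_e,\ \text{for each conflict } e & g_e
\end{array}
\]
There is one more filler than there are jobs. Each job ranks its shortlist first, then the fillers in a common order, and then everyone else.

\smallskip
\noindent\textit{A satisfiable formula gives a trap.}
Pick $u_s\in U_s$ for each $s$, with no two in conflict. Place $u_s$ at $y_s$. Place $g_e$ at $x_{e,u}$ if $e$ contains a picked occurrence $u$, and at $x_e$ otherwise. Place each unpicked occurrence $u$ at $x_{e,u}$ for some conflict $e$ containing it. Give the remaining jobs to the earliest fillers.

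Only later fillers are unassigned, and they have no openings, so the matching is attainable. The only opening of $u_s$ is $y_{s+1}$, where she displaces $u_{s+1}$. Hence $\{u_1,\dots,u_m\}$ is a trap.

\smallskip
\noindent\textit{A trap gives a satisfying assignment.}
Let $K$ be a trap at an attainable matching. Some filler is unassigned and has no opening, so every job is held by a filler or by a member of its shortlist. Therefore a filler can displace only later fillers, and any other individual has openings only at jobs that shortlist her.

The set $K$ contains no filler, since its last filler would have to displace a later one. Every member of $K$ is displaced by another member. An assigned guard is never displaced, so $K$ contains no guard. An occurrence that holds $x_{e,u}$ can be displaced only by $g_e$, so she is not in $K$ either. Thus $K$ consists of occurrences that hold jobs among $y_1,\dots,y_m$.

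Let $u\in K$, and let $e$ be a conflict containing $u$. Then $x_{e,u}$ is held by $g_e$, since otherwise $u$ would displace a filler there. As $g_e$ holds only one job, no two members of $K$ are in conflict.

Now let $u\in K\cap U_s$. She holds $y_s$ or $y_{s+1}$, and the other of these jobs must be her opening. If she held $y_{s+1}$, she would displace a filler or another member of $U_s$ at $y_s$, and neither can be in $K$. So every member of $K$ holds the job of her own clause. In particular, $u$ displaces the holder of $y_{s+1}$, who is in $K$ and hence in $U_{s+1}$. It follows that $K$ meets every clause, and the formula is satisfiable.

\smallskip
\noindent\textit{Case (b).}
Keep the same individuals and jobs, and use the common merit order
\[ \text{guards},\ U_1,\ \dots,\ U_m,\ \text{fillers}. \]
For each job other than $y_1$, create a trait held exactly by its shortlist and the fillers, and make its open position HR-protected for this trait. The job then chooses according to an order of the kind used above.

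Reserve the position of $y_1$ for a category consisting of $U_m$, $U_1$ and the fillers, and make it HR-protected for a trait held exactly by $U_m$. This job chooses according to the order $U_m$, $U_1$, fillers, and never accepts anyone else. The argument for case (a) did not depend on how a job treats those it ranks below all fillers, so it applies unchanged. \qed

\subsection{Proof of Theorem \ref{thm:single}}

By Fact \ref{f:da}, 2SMH-DA has the stated properties. Let $\varphi$ have them too. We show that $\varphi(P)=\DA(P)$ by induction on the size of the set $M$ of individuals who list two or more jobs at $P$.

Let $i\in M$. For $j\in\calj_i$, let $P^j$ be a profile that differs from $P$ only in that $i$ lists $j$ alone. It is permitted because $i$ is free. Any individually rational and strategy-proof mechanism $\chi$ gives $i$ at $P$ her most preferred element of
\[ \{j\in\calj_i:\chi_i(P^j)=j\}\cup\{\emptyset\}. \]
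Indeed, her outcome is at least as good as each of these elements. If her outcome is a job $j$, then strategy-proofness at $P^j$ forces $\chi_i(P^j)=j$. By the induction hypothesis, the displayed set is the same for $\varphi$ and $\DA$. Hence $\varphi_i(P)=\DA_i(P)$ for all $i\in M$. When $M$ is empty, this holds vacuously.

Let $\bar P$ be a profile, not necessarily permitted, at which each $i\in M$ lists only this common job, or nothing if she is unassigned, and everyone else keeps her ranking. Both $\varphi(P)$ and $\DA(P)$ are individually rational at $\bar P$. Under either assignment, a claimant at $\bar P$ is an unassigned individual outside $M$ who lists exactly one job. She is also a claimant at $P$, so axioms (ii)--(iv) hold for her. Axiom (v) does not involve preferences. Both assignments are therefore lawful at $\bar P$.

By Facts \ref{f:stable} and \ref{f:lattice}, they assign the same individuals. Each of these individuals receives the only job she lists at $\bar P$. By Fact \ref{f:stable}, the categories agree as well, so $\varphi(P)=\DA(P)$. \qed

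\end{document}
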